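# Online Caching under Hit Feedback: Optimal Regret with Cube-root Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Caching policies with regret guarantees usually keep a counter for every file in the catalog. Random sketches shrink this state, but their analysis assumes that requests do not react to the cache, although clients can tell a hit from a miss. We determine, up to a factor logarithmic in the catalog size, how much memory is needed when requests may depend arbitrarily on past hits and misses. For a cache of size $C$ and $T$ requests, our policy keeps $\mathcal O(m)$ counters and has expected regret at most $\sqrt{CT}+\mathcal O(T(C/m)^{3/2}+m\ln(T/C))$. Hence $\mathcal O(C^{2/3}T^{1/3})$ counters give the optimal regret $\mathcal O(\sqrt{CT})$ on any catalog. A lower bound shows that these exponents cannot be improved.**

***Index Terms*—caching, regret, memory, adaptive requests, sample-and-hold.**

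## I. Introduction

A cache holds $C$ files out of a catalog of $N$, and $N$ is often many orders of magnitude larger than $C$. Keeping statistics on every file may then be too expensive.

Caching policies can be compared through their *regret*, the number of hits they lose over $T$ requests with respect to the best static cache. LRU and LFU have linear regret in the worst case [2]. Online Gradient Ascent (OGA) with randomized rounding has regret at most $\sqrt{CT}$ [2], [4], and this order is optimal [3]. Follow-the-Perturbed-Leader (FTPL) attains it up to a logarithmic factor [3]. Faster gradient policies are also known [5]. In the worst case, all these no-regret policies keep a number for every requested file.

Two works address this memory cost. Ben Mazziane et al. [6] sample the requests. Zhang, Alouf and Neglia [1] propose FTPL-JL, which compresses the request counts with a random projection. Their main theorem states the expected regret bound

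$$\sqrt{2C(1+\ln N)T}\tag{1}$$

for request sequences fixed in advance. In Section II we show that it cannot hold for every sketch size. Fixing the sequence is also a real restriction. A client notices a miss through its latency and may change its next request, which then depends on the randomness of the sketch.

Memory bounds have also been studied for prediction with expert advice [7], [8]. The closest result is due to Peng and Rubinstein [8], who obtain average regret $\epsilon$ against an adaptive adversary with memory $\tilde{\mathcal O}(\sqrt N/\epsilon)$. This covers caches of size one, with memory polynomial in the catalog size.

We seek a guarantee that is independent of $N$, survives feedback, and uses as little memory as possible. Our contributions are the following:

- We propose OGA-SH, which combines OGA with a sample-and-hold table and stores $\mathcal O(m)$ counters.
- We prove that its expected regret is at most $\sqrt{CT}+25\,T(C/m)^{3/2}+\mathcal O(m\ln(T/C))$, even if requests depend on all past hits and misses. With $\mathcal O(C^{2/3}T^{1/3})$ counters, this removes the factor $\sqrt{\ln N}$ from (1) against a stronger adversary.
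- We prove that, on large catalogs, every policy with $B\ge C$ bits has regret $\Omega(\sqrt{CT}+T(C/B)^{3/2})$ in this model. The trade-off is therefore tight up to a factor $\ln N$ in memory.
- We show that the exponent $3/2$ drops to $1$ for deterministic summaries, and for all policies if requests may depend on the entire past cache contents.

To our knowledge, this trade-off was not known even for $C=1$.

Section II defines the model and Section III presents the algorithm. Section IV gives the upper and lower bounds, Section V compares OGA-SH with deterministic summaries, and Section VI concludes.

## II. Problem Description and Background

We use the single-cache setting and notation of [1], with $C\le\min\{N,T\}$. We write $(a)_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm.

**Request.** The file requested at step $t$ is $g_t\in[N]$, and $\boldsymbol r_t$ is its indicator vector. The request counts are $\boldsymbol n_t=\sum_{s\le t}\boldsymbol r_s$.

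**Decision.** Before seeing $g_t$, the policy selects a cache $\boldsymbol x_t\in\mathcal X=\{\boldsymbol x\in\{0,1\}^N:\|\boldsymbol x\|_1\le C\}$. Changes to the cache are not charged. We allow empty slots. On a fixed sequence, filling them can only add hits.

**Reward.** The reward is the hit indicator $h_t=\langle\boldsymbol x_t,\boldsymbol r_t\rangle$.

**Regret.** The benchmark is the best static cache for the realized requests:

$$R_T=\max_{\boldsymbol x\in\mathcal X}\langle\boldsymbol x,\boldsymbol n_T\rangle-\sum_{t=1}^T h_t .$$

**Request source.** A source with *hit feedback* chooses $g_t$ as an arbitrary function of a private random seed and of $h_1,\dots,h_{t-1}$. It knows the policy and has unlimited memory and computing power. Fixed sequences are a special case. A source with *content feedback* also sees $\boldsymbol x_1,\dots,\boldsymbol x_{t-1}$.

**Memory.** A policy uses $B$ bits if everything it carries from one step to the next fits in $B$ bits. It has free access to the clock. Our lower bound also allows a free read-only random tape, which our algorithm does not need.

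The bound (1) is stated in [1, Thm. 2] for every sketch dimension $d$. Suppose, however, that the same file is requested $T$ times. Its column in the projection matrix is zero with probability $(2/3)^d$. Its estimate [1, Eq. (9)] then always equals $-1/2$, so the file can be cached only if its perturbation is among the $C$ largest. The expected regret is thus at least $(2/3)^d(1-C/N)T$, which is linear for fixed $d$ and $C<N$. Our proofs do not use the results of [1].

## III. The OGA-SH Algorithm

OGA-SH relies on two classical results.

**Lemma 1** (Misra and Gries [16]). *A deterministic summary with $m$ counters provides estimates satisfying $n_{t,i}-t/m\le\hat n_{t,i}\le n_{t,i}$ for all $t$ and $i$.*

**Lemma 2** (Systematic sampling, Madow [17]). *If $\boldsymbol z\in[0,1]^N$ and $\|\boldsymbol z\|_1\le C$, one can draw $\boldsymbol x\in\mathcal X$ with $\mathbb E[\boldsymbol x]=\boldsymbol z$.*

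Fix an integer $k$ with $2\le k\le T/C$, and set

$$m=kC,\quad q=\frac1{\sqrt k},\quad \Lambda=\Big\lceil \frac Tm\Big\rceil,\quad \theta=q\Lambda+1,\quad b=\sqrt{\frac Cq},\quad \eta=\sqrt{\frac CT}.$$

The state has three parts.

**Heavy files.** A file joins the set $H$ permanently when its Misra–Gries estimate reaches $\Lambda$. A request is *light* if its file is outside $H$ when it arrives.

**Sampled table.** Each file $i$ in a table $S$ has an integer credit $c_i\ge1$, and $c_i=0$ for $i\notin S$. A light request adds one credit if its file is in $S$. Otherwise it admits the file with probability $q$. This is the sample-and-hold rule [10], [11]. An entry is *flagged* once its credit reaches $\theta$, and $F\subseteq S$ is the set of flagged entries. A *tick* lowers every credit in $S$ by one and removes the entries with zero credit from $S$ and $F$. Such decrements come from [16], [18], but we randomize their timing.

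**Allocation.** OGA maintains a vector $\boldsymbol y=(y_0,y_1,\dots,y_N)$ in the set

$$\mathcal Y=\Big\{\boldsymbol y\ge\boldsymbol 0:\ by_0+\sum_{i=1}^Ny_i\le C,\ \ y_i\le\bar y_i\ \ \forall i\in[N]\Big\},$$

where $\bar y_i=1$ for $i\in H$, $\bar y_i=1-2/k$ for $i\in F\setminus H$, and $\bar y_i=0$ otherwise. The capacity $by_0$ is a *reserve* shared equally by the files in $S\setminus H$. File $i$ is cached with probability

$$z_i=y_i+by_0\,\rho\,\mathbb 1\{i\in S\setminus H\},\qquad \rho=\frac{(2m-|S|)_+}{m^2}.\tag{2}$$

**Algorithm 1** Online Gradient Ascent with Sample-and-Hold (OGA-SH)

**Require:** $C$, $T$, $k$. Let $\phi(j)=\min\{1,(j-m)_+/m\}$. Every draw uses fresh randomness.

Start with $H=S=F=\emptyset$, an empty summary, and $\boldsymbol y_1=(C/b,0,\dots,0)$. For $t=1,\dots,T$:

1. Compute $\rho$ and $\boldsymbol z_t$ from (2), and draw $\boldsymbol x_t$ by Lemma 2.
2. Receive $g=g_t$ and set $a_t:=\mathbb 1\{g\in S\setminus H\}$.
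3. Draw $d_t\sim\mathrm{Bernoulli}(a_t\rho)$ and $\tau_t\sim\mathrm{Bernoulli}(a_t/m)$.
4. **If** $a_t=1$, set $c_g:=c_g+1$, and add $g$ to $F$ if $c_g\ge\theta$.
5. **Else if** $g\notin H$, with probability $q$ add $g$ to $S$ with $c_g:=1$.
6. **If** $\tau_t=1$, tick.
7. **If** $m$ divides $t$: **while** a new $\mathrm{Bernoulli}(\phi(|S|))$ draw equals 1, tick.
8. Update the Misra–Gries summary, and add $g$ to $H$ if $\hat n_{t,g}\ge\Lambda$.
9. Let $\boldsymbol v_t:=(bd_t,\boldsymbol r_t)$. Obtain $\boldsymbol y_{t+1}$ by projecting $\boldsymbol y_t+\eta\boldsymbol v_t$ onto the current set $\mathcal Y$ and rounding each coordinate down to a multiple of $T^{-2}$.

The bit $d_t$ is an unbiased estimate of the reward of one unit of reserve (line 3). Credits build up in lines 4–5 and are spent at a matching rate in line 6. Line 7 keeps the table small without revealing its exact size. The gradient step treats the reserve as one more item (line 9).

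The design hides the table from the source. A file outside $H\cup F$ is cached with probability at most $2/k$, so a request for it reveals little about whether it is being counted.

**Proposition 1.** *In every run, $|S|\le3m$, $|H|\le m$, each file has at most $2\Lambda$ light requests, and $\boldsymbol z_t$ satisfies the conditions of Lemma 2. The state consists of $\mathcal O(m)$ identifiers and counters, or $\mathcal O(m\ln(NT))$ bits.*

*Proof.* The loop in line 7 ends with $|S|<2m$, and at most $m$ files are admitted before it runs again. Each file in $H$ has at least $\Lambda\ge T/m$ requests, so $|H|\le m$. By Lemma 1, a file is in $H$ after its $2\Lambda$-th request.

Since $|S|\rho\le1$, we have $\|\boldsymbol z_t\|_1\le C$. Since $by_0\rho\le2C/m=2/k$, we have $z_{t,i}\le1$. Finally, $\boldsymbol y$ is supported on $\{0\}\cup H\cup F$, and each stored number takes $\mathcal O(\ln(NT))$ bits. □

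## IV. Regret Guarantees Evaluation

We begin with two lemmas. The first describes the credit of one file when its requests and the ticks are fixed. Sample-and-hold with decrements was studied in [12], [13], and we prove the form we need.

**Lemma 3.** *Fix a word over $\{+,-\}$ with at most $n$ plus signs, and mark each plus independently with probability $q$. Start from $c=0$. A plus increments $c$ if it is marked or if $c>0$. A minus replaces $c$ by $(c-1)_+$. Define the deficit of a prefix as its number of plus signs, less its number of minus signs, less the resulting $c$. For each integer $\nu\ge1$, the probability that some prefix has deficit at least $\nu$ is at most $ne^{-q\nu}$.*

*Proof.* Push each plus on a stack, and let each minus pop the stack if it is nonempty. By induction, $c$ is the number of elements at or above the lowest marked one, or zero if none is marked. The height of the stack is at least the number of plus signs less the number of minus signs. A deficit of at least $\nu$ therefore requires $\nu$ unmarked elements at the bottom of the stack. These elements are determined by the highest of them, so there are at most $n$ possible sets. Each is unmarked with probability $(1-q)^\nu$. □

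The second lemma allows the word to depend weakly on the marks. It is an instance of the maximal-leakage method of Esposito, Gastpar and Issa [19].

**Lemma 4.** *Let $\mu$ be a random variable with finitely many values. Let $\sigma$ be a bit string of bounded length, generated one bit at a time, where the bits so far determine whether it ends. Suppose that, given $\mu$ and the bits so far, the next bit is 1 with a probability in an interval $[p,p+\delta]\subseteq[0,1]$ that depends only on those bits. If the widths $\delta$ sum to at most $\Gamma$ along every string, then for any sets $E_s$ indexed by complete strings,*

$$\mathbb P(\mu\in E_\sigma)\le e^\Gamma\max_s\mathbb P(\mu\in E_s).$$

*Proof.* Define a law $Q$ on complete strings by giving the next bit the value 1 with probability $(p+\delta)/(1+\delta)$ and the value 0 with probability $(1-p)/(1+\delta)$. Then $\mathbb P(\sigma=s\mid\mu)\le Q(s)\prod(1+\delta)\le e^\Gamma Q(s)$. Hence $\mathbb P(\mu\in E_\sigma)\le e^\Gamma\sum_sQ(s)\,\mathbb P(\mu\in E_s)$. □

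Our main result is the following.

**Theorem 1.** *Let $m=kC$, where $k$ is an integer and $2\le k\le T/C$. Against every source with hit feedback, OGA-SH satisfies*

$$\mathbb E[R_T]\le\sqrt{CT}+25\,T\Big(\frac Cm\Big)^{3/2}+\mathcal O\Big(m\ln\frac TC\Big),\tag{3}$$

*where the implied constant is absolute.*

The proof is in Appendix A. Protecting the randomness of a sketch from its input is an idea from robust streaming [14], [15]. The difficulty here is that the policy must expose its table to earn hits, and the table in turn controls the ticks.

The exponent $3/2$ comes from balancing two costs. Admissions create credit without earning hits, which costs about $qT/k$. Feedback reveals $\mathcal O(\Lambda/k)$ nats about each file, and each nat lets about $1/q$ of its requests go uncounted. Over $C$ files this costs about $T/(qk^2)$. The two costs are equal at $q=1/\sqrt k$.

For fixed $\lambda>0$ and $k=\lceil\lambda(T/C)^{1/3}\rceil$, the policy has $\mathcal O(\lambda C^{2/3}T^{1/3})$ counters, and (3) gives

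$$\mathbb E[R_T]\le\big(1+25\lambda^{-3/2}+o(1)\big)\sqrt{CT}\qquad\text{as }T/C\to\infty .$$

With $\lambda=16$ the constant is below $1.4$, which improves on (1) for every $N$.

We next show that no policy has a better trade-off.

**Theorem 2.** *Let $C\le B\le N/2048$. For every policy with $B$ bits, there is a source with hit feedback such that*

$$\mathbb E[R_T]\ge\max\Big\{\tfrac14\sqrt{CT},\ 2^{-23}\,T(C/B)^{3/2}\Big\}.$$

*With content feedback, the second term can be replaced by $2^{-18}\,TC/B$.*

The proof is in Appendix B. The order of the first term is known [3]. Together, the two theorems determine the minimax regret up to a logarithmic factor in memory.

**Corollary 1.** *For $C\le B\le N/2048$, the minimax expected regret $\mathcal R$ of $B$-bit policies under hit feedback satisfies*

$$\Omega\Big(\sqrt{CT}+T\Big(\frac CB\Big)^{3/2}\Big)\le\mathcal R\le\mathcal O\Big(\sqrt{CT}+T\Big(\frac{C\ln N}B\Big)^{3/2}\Big).$$

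*Proof.* The lower bound is Theorem 2. For the upper bound, let $k=\lfloor\min\{B/(c_0C\ln N),(T/C)^{1/3}\}\rfloor$, with $c_0$ a large absolute constant. If $k<2$, the bound $R_T\le T$ suffices. Otherwise, run OGA-SH with horizon $T_0=Ck^3$ and restart it every $T_0$ steps. As $T_0\le N^3$, the state fits in $B$ bits.

By (3), each block has expected regret $\mathcal O(Ck^{3/2})$. This also holds for an incomplete block, because the source could complete it by repeating its most requested file, which never decreases the regret. Regret is subadditive over blocks, and there are at most $2T/T_0$ of them. The total is $\mathcal O(Tk^{-3/2})$. □

## V. Comparison with Deterministic Summaries

A natural alternative is to run a gradient policy on a deterministic summary. We analyze this baseline, which combines standard tools.

**Proposition 2.** *For every $m\ge C$, there is a policy with $m$ counters such that $\mathbb E[R_T]\le\sqrt{CT}+TC/m$ under content feedback.*

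*Proof.* Space-Saving [20] keeps $m$ slots with counters $\boldsymbol c$. A request increments the counter of its file's slot. If the file has no slot, it first takes over one with the smallest counter. A file's true count is at most its counter, or at most the smallest counter if it has no slot. So the $C$ largest counters sum to at least the best static reward.

Let $\Psi(\boldsymbol c)=\max_{\boldsymbol z}\{\langle\boldsymbol z,\boldsymbol c\rangle-\|\boldsymbol z\|^2/(2\eta)\}$, over $\boldsymbol z\in[0,1]^m$ with $\|\boldsymbol z\|_1\le C$. Cache the slots by Lemma 2, using the maximizer $\boldsymbol z=\nabla\Psi(\boldsymbol c)$. This gradient is $\eta$-Lipschitz, so incrementing slot $s$ raises $\Psi$ by at most $z_s+\eta/2$.

The value $z_s$ is the hit probability unless the slot is taken over. In that case $z_s\le C/m$, because $\boldsymbol z$ is ordered like $\boldsymbol c$. Initially $\Psi=0$, and at the end $\Psi$ is at least the best static reward less $C/(2\eta)$. Summing over the steps proves the claim. □

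By Theorem 2, this rate is optimal under content feedback, up to the word size. Deterministic summaries cannot beat it even on fixed sequences. Suppose that the state of a policy is a function of the requests, and that fresh randomness is used only to draw the cache. A source can run its own copy of the policy and apply the content-feedback strategy to that copy. The resulting sequence is independent of the real policy's draws, and both copies have the same expected reward. Some fixed sequence therefore forces regret $\Omega(TC/B)$.

TABLE I: Trade-offs on large catalogs, up to logarithmic factors in memory

| Setting | Optimal regret with memory $m$ | Memory for regret $\mathcal O(\sqrt{CT})$ |
|---|---|---|
| Hit feedback (OGA-SH) | $\sqrt{CT}+T(C/m)^{3/2}$ | $C^{2/3}T^{1/3}$ |
| Content feedback, or deterministic summaries | $\sqrt{CT}+TC/m$ | $C^{1/2}T^{1/2}$ |

## VI. Conclusions

When requests react to hits and misses, memory of order $C^{2/3}T^{1/3}$ is necessary and sufficient for optimal regret on large catalogs, up to a factor $\ln N$. With less memory, the regret per request scales as $(C/m)^{3/2}$.

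The results are theoretical, and we have not optimized the constants. OGA-SH redraws the cache at every step, which the regret model does not charge. The $3/2$ lower bound uses feedback, so it does not limit randomized policies on fixed sequences.

## References

[1] X. Zhang, S. Alouf, and G. Neglia. Memory-efficient online caching policies with regret guarantees. In *IFIP Networking*, 2025.

[2] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis. Learning to cache with no regrets. In *IEEE INFOCOM*, 2019.

[3] R. Bhattacharjee, S. Banerjee, and A. Sinha. Fundamental limits on the regret of online network-caching. *Proc. ACM Meas. Anal. Comput. Syst.*, 4(2), 2020.

[4] T. Si Salem, G. Neglia, and S. Ioannidis. No-regret caching via online mirror descent. *ACM Trans. Model. Perform. Eval. Comput. Syst.*, 2023.

[5] D. Carra and G. Neglia. An online gradient-based caching policy with logarithmic complexity and regret guarantees. arXiv:2405.01263, 2024.

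[6] Y. Ben Mazziane, F. Faticanti, G. Neglia, and S. Alouf. No-regret caching with noisy request estimates. In *IEEE VCC*, 2023.

[7] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *STOC*, 2022.

[8] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023.

[9] B. Menuhin and M. Naor. Keep that card in mind: Card guessing with limited memory. arXiv:2107.03885, 2021.

[10] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *ACM SIGMOD*, 1998.

[11] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *ACM SIGCOMM*, 2002.

[12] R. Gemulla, W. Lehner, and P. J. Haas. Maintaining Bernoulli samples over evolving multisets. In *PODS*, 2007.

[13] E. Cohen, G. Cormode, and N. Duffield. Don't let the negatives bring you down: Sampling from streams of signed updates. In *ACM SIGMETRICS*, 2012.

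[14] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. In *NeurIPS*, 2020.

[15] E. Cohen, E. Gribelyuk, J. Nelson, and U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989, 2026.

[16] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2), 1982.

[17] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3), 1949.

[18] G. S. Manku and R. Motwani. Approximate frequency counts over data streams. In *VLDB*, 2002.

[19] A. R. Esposito, M. Gastpar, and I. Issa. A new approach to adaptive data analysis and learning via maximal leakage. arXiv:1903.01777, 2019.

[20] A. Metwally, D. Agrawal, and A. El Abbadi. Efficient computation of frequent and top-k elements in data streams. In *ICDT*, 2005.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

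[22] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. In *PODS*, 2020.

## Appendix

### A. Proof of Theorem 1

At the end of step $t$, let $L_t$ be the number of ticks so far and $n^\circ_{t,i}$ the number of light requests for file $i$. Let $c_{t,i}$, $\bar y_{t,i}$ and $\mathcal Y_t$ denote the credits, caps and feasible set at that moment. Define

$$D_t=\sum_{s\le t}d_s,\qquad \Delta=\max_{0\le t\le T}(L_t-D_t),\qquad Z_i=\max_{0\le t\le T}\big(n^\circ_{t,i}-L_t-c_{t,i}\big).$$

Let $A$ be a set of $C$ most requested files in the realized sequence. We bound the regret in terms of $\Delta$ and $\sum_{i\in A}Z_i$, and then bound these two quantities.

**A moving comparator.** For $0\le t\le T$, set

$$u_{t,i}=\mathbb 1\{i\in A\}\min_{t\le s\le T}\bar y_{s,i},\qquad u_{t,0}=\frac1b\Big(C-\sum_{i\in A}u_{t,i}\Big).$$

Then $\boldsymbol u_t\in\mathcal Y_t$ and $\boldsymbol u_0=\boldsymbol y_1$. The file coordinates are nondecreasing in $t$, and coordinate 0 is nonincreasing. Moreover,

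$$\langle\boldsymbol v_t,\boldsymbol u_t\rangle=\sum_{i\in A}\big[(1-u_{t,i})d_t+u_{t,i}r_{t,i}\big].$$

For $i\in A$, let $s_i\ge0$ be the last step at whose end $i\notin H\cup F$. For $t\le s_i$ we have $u_{t,i}=0$. For $t>s_i$ we have $u_{t,i}\ge1-2/k$, and $u_{t,i}=1$ at every request for $i$ that is not light. The total contribution of $i$ is therefore at least

$$D_{s_i}+n_{T,i}-n_{s_i,i}-4\Lambda/k .$$

At the end of step $s_i$, all requests for $i$ have been light and its credit is below $\theta$. Hence $n_{s_i,i}\le L_{s_i}+\theta+Z_i$, and

$$\sum_t\langle\boldsymbol v_t,\boldsymbol u_t\rangle\ge\sum_{i\in A}n_{T,i}-\sum_{i\in A}Z_i-C\big(\Delta+\theta+4\Lambda/k\big).\tag{4}$$

**Regret against the comparator.** We follow Zinkevich [21]. The argument holds on every run, so it does not matter that $\boldsymbol u_t$ depends on the future. Projection onto $\mathcal Y_t$ does not increase the distance to $\boldsymbol u_t$. Rounding down increases the squared distance by at most $2\|\boldsymbol u_t\|_1/T^2\le2C/T^2$. Thus

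$$2\eta\langle\boldsymbol v_t,\boldsymbol u_t-\boldsymbol y_t\rangle\le\|\boldsymbol y_t-\boldsymbol u_t\|^2-\|\boldsymbol y_{t+1}-\boldsymbol u_t\|^2+\eta^2\|\boldsymbol v_t\|^2+2C/T^2 .$$

In every coordinate, the product of $\boldsymbol y_t-\boldsymbol y_1$ and $\boldsymbol u_t-\boldsymbol u_{t-1}$ is nonnegative. It follows that

$$\|\boldsymbol y_t-\boldsymbol u_t\|^2-\|\boldsymbol y_t-\boldsymbol u_{t-1}\|^2\le\|\boldsymbol u_t-\boldsymbol y_1\|^2-\|\boldsymbol u_{t-1}-\boldsymbol y_1\|^2 .$$

The distance terms therefore sum to at most $\|\boldsymbol u_T-\boldsymbol y_1\|^2\le C+C^2/b^2=C(1+q)$. Also, $\mathbb E\|\boldsymbol v_t\|^2\le1+2b^2/m=1+2q$. We obtain

$$\mathbb E\sum_t\langle\boldsymbol v_t,\boldsymbol u_t-\boldsymbol y_t\rangle\le\big(1+\tfrac32q\big)\sqrt{CT}+1.\tag{5}$$

The request $g_t$ is determined by the seed and the past, whereas the draws of step $t$ are fresh. By (2), $\mathbb E[h_t]=\mathbb E[z_{t,g_t}]=\mathbb E\langle\boldsymbol v_t,\boldsymbol y_t\rangle$. Combining this with (4) and (5) gives

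$$\mathbb E[R_T]\le\big(1+\tfrac32q\big)\sqrt{CT}+1+C\big(\mathbb E[\Delta]+\theta+4\Lambda/k\big)+\mathbb E\sum_{i\in A}Z_i.\tag{6}$$

**Upper bound on $\mathbb E[\Delta]$.** Consider

$$X_t=L_t-D_t+\frac1m\sum_ic_{t,i}\ \ge\ L_t-D_t .$$

An admission raises $X$ by $1/m$. A tick at table size $j$ changes $X$ by $1-j/m$. This is negative in line 7, where ticks occur only for $j>m$. If $j$ is the table size at the start of step $t$, all remaining changes in that step sum to

$$\zeta_t=a_t/m+\tau_t(1-j/m)-d_t .$$

Given the seed and the past, $\zeta_t$ has mean $a_t[(2m-j)/m^2-\rho]\le0$. Its variance is at most $4/m+2/m$, since $j\le3m$.

Let $M_t$ be the martingale obtained by summing the centered variables $\zeta_t$. Then $\Delta$ is at most $\max_t|M_t|$ plus $1/m$ times the number of admissions. Doob's $L^2$ inequality yields

$$\mathbb E[\Delta]\le qT/m+2\sqrt{6T/m}\le q\Lambda+5\sqrt{T/m}.\tag{7}$$

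**Isolating one file.** Fix a file $i$ and an integer $\nu\ge1$. Condition on the seed and on the run up to the start of the step in which $i$ is first requested. Follow the run from there until the horizon ends or $2\Lambda$ further ticks have occurred.

The updates never use $\boldsymbol x_t$, and the source sees only $h_t$. We may therefore generate $h_t$ directly as a coin with bias $z_{t,g_t}$. Draw independent $\mathrm{Bernoulli}(q)$ marks $\mu=(\mu_1,\dots,\mu_{2\Lambda})$. At the $j$-th light request for $i$, use $\mu_j$ as the admission coin if one is needed. This does not change the law of the run.

Write $+$ for each light request for $i$ and $-$ for each tick. The resulting word has at most $4\Lambda$ letters, and the credit of $i$ evolves as in Lemma 3. Let $E$ be the event that some prefix has deficit at least $\nu$. If $n^\circ_{t,i}-L_t-c_{t,i}\ge\nu$, then $L_t<2\Lambda$, so step $t$ lies within the part of the run we follow. Hence $Z_i\ge\nu$ implies $E$.

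**Removing the dependence through the flag.** The flag of $i$ changes only at letters of the word. At least $\theta$ ticks separate its setting from its removal. So it changes at most $4\Lambda/\theta+1\le4\sqrt k+1$ times.

For each $W\subseteq[4\Lambda]$ with $|W|\le4\sqrt k+1$, define the *$W$-run* as follows. It obeys the same rules, except that the membership of $i$ in $F$ switches exactly at the letters with positions in $W$. All coin biases remain in $[0,1]$.

Drive all runs with the same marks and the same uniform variables. The true run then coincides with the $W$-run for its own set $W$ of flag changes. Therefore

$$\mathbb P(E)\le\sum_W\mathbb P_W(E),\tag{8}$$

and the sum has at most $(4\Lambda+1)^{4\sqrt k+1}$ terms. This is a union bound over computation paths, as in [22].

**Leakage in a $W$-run.** Let $\sigma$ list, in order, the outcomes of all coins other than the marks of $i$. These are $h_t$, $d_t$, $\tau_t$, the admission coins of other files, and the coins of line 7.

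A prefix of $\sigma$ determines the requests, the word, $H$, $F$, $\boldsymbol y$, and the credits of all other files. It also determines which coin comes next and whether the run has ended. The marks affect the bias of the next coin only through the bit $\mathbb 1\{i\in S\}$. We bound the change in bias caused by that bit:

- *Light requests for $i$.* The biases of $h_t$, $d_t$ and $\tau_t$ change by at most $2C/m$, $2/m$ and $1/m$, which sum to at most $5/k$. The total over at most $2\Lambda$ requests is at most $10\Lambda/k$.
- *Other requests.* Here $a_t$ is determined by the prefix, and $\rho$ changes by at most $1/m^2$. The biases change by at most $(C+1)/m^2\le2/(km)$ in sum. The total is at most $2\Lambda/k$.
- *Line 7.* Each bias changes by at most $1/m\le1/k$. At most $\Lambda$ of these coins show 0 and at most $2\Lambda$ show 1. The total is at most $3\Lambda/k$.

These bounds hold along every string, so Lemma 4 applies with $\Gamma=15\Lambda/k$. A fixed string gives a fixed word, and Lemma 3 then yields $\mathbb P_W(E)\le2\Lambda e^{15\Lambda/k-q\nu}$. Using (8) and removing the conditioning, we find

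$$\mathbb P(Z_i\ge\nu)\le\mathbb P(n_{T,i}>0)\,J e^{-q\nu},\qquad J=(5\Lambda)^{4\sqrt k+2}e^{15\Lambda/k}.\tag{9}$$

**Upper bound on $\mathbb E\sum_{i\in A}Z_i$.** Let $\nu_0=\lceil q^{-1}\ln(JT/C)\rceil$. At most $T$ files are requested, so $\sum_i\mathbb P(n_{T,i}>0)\le T$. Summing (9) over all files and all $\nu>\nu_0$ gives

$$\mathbb E\sum_{i=1}^N(Z_i-\nu_0)_+\le\frac{TJe^{-q\nu_0}}{e^q-1}\le\frac Cq .$$

Since $\Lambda\le T/C$ and $T/C\ge2$, it follows that

$$\mathbb E\sum_{i\in A}Z_i\le C\nu_0+C/q\le15\,Cq\Lambda+\mathcal O\big(m\ln(T/C)\big).\tag{10}$$

**Last step.** Substitute (7) and (10) into (6), and use $1/k\le q$ and $C\sqrt{T/m}=q\sqrt{CT}$:

$$\mathbb E[R_T]\le\sqrt{CT}+21\,Cq\Lambda+\tfrac{13}2q\sqrt{CT}+\mathcal O\big(m\ln(T/C)\big).$$

Now $Cq\Lambda\le Tq^3+C$ and $2q\sqrt{CT}\le Tq^3+C/q$, with $C/q\le m$ and $q^3=(C/m)^{3/2}$. This proves (3). □

### B. Proof of Theorem 2

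**The term $\sqrt{CT}/4$.** As in [3], draw the requests uniformly from $C$ pairs of files. Any policy has at most $T/2$ expected hits. Let $Y_j$ be the difference between the two counts in pair $j$. Caching the more requested file of each pair earns $T/2+\frac12\sum_j|Y_j|$.

We have $\mathbb E[Y_j^2]=T/C$ and $\mathbb E[Y_j^4]\le4(T/C)^2$. By Hölder's inequality,

$$\mathbb E|Y_j|\ge\frac{\mathbb E[Y_j^2]^{3/2}}{\mathbb E[Y_j^4]^{1/2}}\ge\frac12\sqrt{T/C},$$

which gives the first term.

**The source.** The source temporarily withdraws the advantage of any file that the policy is seen to use. Adversaries of this kind appear in [8], [9].

Let $\kappa=512\lceil B/C\rceil$ and $K=\kappa C$, so that $512B\le K\le1024B$. Use $2K\le N$ files $(j,s)$, with $j\in[K]$ and $s=\pm1$. Draw a uniform secret $\boldsymbol\xi\in\{\pm1\}^K$, and call $(j,\xi_j)$ the *favored* file of pair $j$.

Divide time into epochs of length $\ell$. All pairs are *fresh* when an epoch starts. At each step, file $(j,s)$ is requested with probability $(1+\alpha s\xi_j)/(2K)$ if pair $j$ is fresh, and with probability $1/(2K)$ otherwise.

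- With hit feedback, a pair stops being fresh after a hit on one of its files. We take $\ell=\kappa K/2$ and $\alpha=1/(16\sqrt\kappa)$.
- With content feedback, a pair stops being fresh after a step in which one of its files is cached. We take $\ell=\kappa/2$ and $\alpha=1/16$.

After the last complete epoch, the requests are uniform.

In both cases $\ell\alpha^2\le K/512$. Moreover, at most $K/2$ pairs stop being fresh in an epoch, in expectation. With hit feedback, the expected number of hits is at most $\ell C(1+\alpha)/(2K)\le K/2$. With content feedback, at most $\ell C=K/2$ files are cached.

**Regret in one epoch.** The best static cache earns at least a fraction $1/\kappa$ of all requests for favored files. In one epoch, this fraction has expectation at least $\frac{\ell}{2\kappa}(1+\alpha/2)$. The policy earns at most $\frac\ell{2\kappa}+\frac\alpha{2K}\mathbb E[G]$ in expectation, where

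$$G=\sum_{t\text{ in the epoch}}\ \sum_{j\text{ fresh at }t}\ \sum_{s=\pm1}x_{t,(j,s)}\,s\,\xi_j .$$

The epoch therefore contributes at least

$$\alpha\Big(\frac\ell{4\kappa}-\frac{\mathbb E[G]}{2K}\Big)\tag{11}$$

to the expected regret. The final uniform steps contribute a nonnegative amount.

**Information available to the policy.** Let $O$ consist of the policy's randomness, its state at the start of the epoch, and the requests of the epoch. It determines all caches and hits in the epoch.

The randomness is independent of $\boldsymbol\xi$, and the state adds at most $B$ nats of information. Given $\boldsymbol\xi$ and the preceding part of $O$, each request has Kullback–Leibler divergence at most $\alpha^2$ from the uniform law. The chain rule gives

$$I(\boldsymbol\xi;O)\le B+\ell\alpha^2\le K/256 .$$

Let $\boldsymbol w\in\{0,\pm1\}^K$ be a function of $O$ with $\mathbb E\|\boldsymbol w\|^2\le K/2$, and let $f(\boldsymbol\xi,O)=\langle\boldsymbol w,\boldsymbol\xi\rangle/8-\|\boldsymbol w\|^2/128$. For an independent copy $\boldsymbol\xi'$ of the secret, $\mathbb E[e^{f(\boldsymbol\xi',O)}]\le1$. The Donsker–Varadhan inequality $\mathbb E[f(\boldsymbol\xi,O)]\le I(\boldsymbol\xi;O)+\ln\mathbb E[e^{f(\boldsymbol\xi',O)}]$ then yields

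$$\mathbb E\langle\boldsymbol w,\boldsymbol\xi\rangle\le8\cdot\frac K{256}+\frac1{16}\cdot\frac K2=\frac K{16}.\tag{12}$$

**Upper bound on $\mathbb E[G]$.** With hit feedback, set $w_j=s$ if the first hit on pair $j$ in the epoch is on file $(j,s)$, and $w_j=0$ if the pair has no hit. Then

$$\mathbb E\langle\boldsymbol w,\boldsymbol\xi\rangle=\mathbb E\sum_t\sum_{j\text{ fresh at }t}\sum_sx_{t,(j,s)}\frac{s\xi_j+\alpha}{2K}\ge\frac{\mathbb E[G]}{2K}.$$

By (12), $\mathbb E[G]/(2K)\le K/16=\ell/(8\kappa)$.

With content feedback, set $w_j=x_{t,(j,1)}-x_{t,(j,-1)}$ at the first step $t$ of the epoch in which pair $j$ has a cached file, and $w_j=0$ if there is none. Then $G=\langle\boldsymbol w,\boldsymbol\xi\rangle$, so (12) gives $\mathbb E[G]/(2K)\le1/32\le\ell/(8\kappa)$.

**Last step.** In both cases, (11) is at least $\alpha\ell/(8\kappa)$. If $T\ge\ell$, there are at least $T/(2\ell)$ complete epochs, so $\mathbb E[R_T]\ge\alpha T/(16\kappa)$. If $T<\ell$, then

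$$\frac{\alpha T}{16\kappa}\le\frac{\sqrt{T\ell\alpha^2}}{16\kappa}\le\frac{\sqrt{CT}}{16},$$

and the uniform source already gives this bound. Since $\kappa\le1024B/C$, the quantity $\alpha T/(16\kappa)$ is at least $2^{-23}T(C/B)^{3/2}$ with hit feedback and at least $2^{-18}TC/B$ with content feedback. □
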